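# Pareto Borders: The Exact Search Space of Multi-Objective Causal Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

When experiments are expensive and several outcomes matter, a causal graph can reveal in advance which variables are worth manipulating. Bhatija et al. (2025) stated that the possibly Pareto-optimal minimal intervention sets are the fixed points of the interventional border. Elahi et al. (2026) showed that this criterion admits superfluous sets, and gave an exact criterion for a relaxed problem in which interventions may be randomized. We solve the original, deterministic problem. We first show that both collections omit sets that this problem needs, and can lose nearly all of the hypervolume. We then introduce the *Pareto border* and prove that its fixed points are exactly the possibly Pareto-optimal minimal intervention sets, in every acyclic causal graph. These sets form the unique smallest search space that always preserves the Pareto front. Each of them is needed in some model with polynomial mechanisms on prescribed intervals, and they can be listed with polynomial delay.

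## 1 Introduction

Choosing a treatment, a machine setting or a policy means deciding which variables to control and which to leave alone. Causal Bayesian optimization (CBO) uses a known causal graph to narrow this choice before any experiment is run (Aglietti et al., 2020). Its multi-objective version, MO-CBO, seeks all optimal trade-offs between several targets (Bhatija et al., 2025). Every intervention set that survives the initial reduction creates an optimization problem of its own. A superfluous set therefore wastes experiments, and a missing set removes trade-offs that no later experiment can recover.

With one target, an unconfounded source of randomness can be removed by fixing it at a value that is at least as good as the average. With several targets, the good value depends on the target. For example, suppose that one outcome benefits only from a very high dose and another only from a very low dose. A naturally varying dose then gives a compromise that no fixed dose matches. Whether such a compromise is possible depends on the whole graph, because fixing downstream variables may decouple the targets.

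We determine exactly when it is possible. Our contributions are as follows.

1. We show that the "only if" direction of the main theorem of Bhatija et al. (2025) fails, as does the resulting guarantee that the Pareto front is preserved.
2. We give a necessary and sufficient graphical criterion under their definition of possible Pareto-optimality. It allows arbitrary confounding, non-manipulative variables, targets that cause other targets, and treatments with limited interventional domains.
3. We prove that the criterion yields the unique smallest sufficient search space, and that it remains exact for polynomial mechanisms on any prescribed compact intervals.
4. We test the criterion in linear time per target and list the search space with polynomial delay.

### 1.1 Related Work

Lee and Bareinboim (2018) characterized possibly-optimal minimal intervention sets for one target, and later allowed non-manipulative variables (Lee and Bareinboim, 2019). We use three of their ideas: growing a territory from the target, averaging over its border, and building witness models that compare copies of a hidden bit stored in separate registers.

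Bhatija et al. (2025) introduced the multi-objective notion studied here, which remains in use (see arXiv:2612.21483). The closest work is that of Elahi et al. (2026). They refute the "if" direction of the criterion of Bhatija et al. and show that confounding must be assessed target by target, a principle that our rule (R1) follows. Their characterization, for discrete variables and binary rewards, lets competing intervention sets randomize their values. It thus concerns the frontier of the convex hull of the outcomes. They point out that an intervention can be dominated by a mixture without being dominated by a single intervention. Such interventions belong to the front sought in MO-CBO. To our knowledge, the sets needed for that front have not been characterized before. The randomized notion corresponds to deleting one rule from our criterion (Proposition 4.10).

For constrained CBO, the graph-only reduction of Aglietti et al. (2023) keeps every minimal intervention set when the constrained variables are non-manipulative. Corollary 4.9 gives the exact reduction for this case, with the empty intervention allowed.

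## 2 Preliminaries

Bold letters denote sets and vectors, and $\mathbb P(\mathbf X)$ is the power set of $\mathbf X$.

### 2.1 Multi-objective optimization

All objectives are minimized. A vector $\mathbf a\in\mathbb R^m$ *weakly dominates* $\mathbf b$ if $\mathbf a\le\mathbf b$ in every coordinate. It *dominates* $\mathbf b$ if also $\mathbf a\ne\mathbf b$. The *Pareto front* of a set $\mathcal A\subseteq\mathbb R^m$ consists of its undominated points. The *hypervolume* of $\mathcal A$ with reference point $\mathbf r$ is the volume of $\{\mathbf b:\mathbf a\le\mathbf b\le\mathbf r\text{ for some }\mathbf a\in\mathcal A\}$.

### 2.2 Causality

**Graph notation.** The graph $\mathcal G$ has $n$ vertices and $e$ edges, each directed or bidirected, and no directed cycle. Its vertices are partitioned into treatments $\mathbf X$, non-manipulative variables $\mathbf C$ and targets $\mathbf Y=\{Y_1,\dots,Y_m\}$. Parents are denoted by $\mathrm{pa}(\cdot)$. A directed path may consist of a single vertex. It *avoids* a set if none of its vertices, endpoints included, lies in that set.

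**Structural causal models.** A structural causal model (SCM; Pearl, 2000) has independent exogenous variables $\mathbf U$ and measurable mechanisms $V=f_V(\mathrm{pa}(V),\mathbf U^V)$, where $V$ takes values in a Borel set $\Omega(V)\subseteq\mathbb R$. It *conforms* to $\mathcal G$ if the parents are those of $\mathcal G$ and distinct $V,W$ share an exogenous variable only when $V\leftrightarrow W$. We write $\mathbf U^{\mathbf W}=\bigcup_{V\in\mathbf W}\mathbf U^V$.

**Interventions.** Each treatment $X$ has a non-empty interventional domain $\mathcal D(X)\subseteq\Omega(X)$. The problem specifies a set $\mathbf L\subseteq\mathbf X$ of *limited* treatments, for which this inclusion may be strict. All other treatments have $\mathcal D(X)=\Omega(X)$. The usual setting for search space reduction is $\mathbf L=\varnothing$, and all our examples use it.

For $\mathbf S\subseteq\mathbf X$ and $\mathbf s\in\mathcal D(\mathbf S)=\prod_{X\in\mathbf S}\mathcal D(X)$, the *outcome* $\boldsymbol\mu(\mathbf S,\mathbf s)$ has coordinates
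$$\mu_i(\mathbf S,\mathbf s)=\mathbb E[Y_i\mid \mathrm{do}(\mathbf S=\mathbf s)].$$
Targets are assumed integrable under every intervention, including $\mathbf S=\varnothing$. We write $\mathbf s[\mathbf W]$ for the restriction of $\mathbf s$ to $\mathbf S\cap\mathbf W$.

## 3 The Search Space Problem

The graph and the roles of its vertices are known, but the SCM is not. For a collection $\mathcal S\subseteq\mathbb P(\mathbf X)$, let $\mathcal P_f(\mathcal S)$ be the Pareto front of $\{\boldsymbol\mu(\mathbf S,\mathbf s):\mathbf S\in\mathcal S,\ \mathbf s\in\mathcal D(\mathbf S)\}$. The goal of MO-CBO is to find $\mathcal P_f(\mathbb P(\mathbf X))$. An intervention is *Pareto-optimal* if its outcome lies on this front.

**Definition 3.1 (Sufficient collection).** A collection $\mathcal S$ is *sufficient* if $\mathcal P_f(\mathcal S)=\mathcal P_f(\mathbb P(\mathbf X))$ in every conforming SCM.

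The next two notions are those of Bhatija et al. (2025). We give the first in the graphical form of their Proposition 4.2. The second is their Definition 4.3.

**Definition 3.2 (Minimal intervention set).** A set $\mathbf S\subseteq\mathbf X$ is *minimal* if each of its members has a directed path to a target that contains no other member. These sets form the collection $\mathbb M$.

**Definition 3.3 (Possibly Pareto-optimal minimal intervention set).** A set $\mathbf S\in\mathbb M$ is *possibly Pareto-optimal* if some conforming SCM has a Pareto-optimal intervention $(\mathbf S,\mathbf s)$ such that
$$\boldsymbol\mu(\mathbf S',\mathbf s')\not\le\boldsymbol\mu(\mathbf S,\mathbf s)\qquad\text{for all }\mathbf S'\in\mathbb M\setminus\{\mathbf S\},\ \mathbf s'\in\mathcal D(\mathbf S').$$
These sets form the collection $\mathbb O$.

### 3.1 Insufficiency of Interventional Borders

In the subgraph induced by $\mathbf Y$ and its ancestors, take the smallest superset of $\mathbf Y$ that is closed under descendants and bidirected edges. Its outside parents form the interventional border $\mathrm{IB}(\mathcal G,\mathbf Y)$. Let $\mathcal G_{\overline{\mathbf S}}$ be the graph without the edges into $\mathbf S$. Theorem 4.8 of Bhatija et al. (2025) asserts that $\mathbf S\in\mathbb O$ exactly when $\mathrm{IB}(\mathcal G_{\overline{\mathbf S}},\mathbf Y)=\mathbf S$, and their search is restricted to these sets.

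**Proposition 3.4.** *In the graph $Y_1\leftarrow X\rightarrow Y_2$, only $\{X\}$ satisfies the interventional border criterion, yet $\varnothing\in\mathbb O$. For every integer $q\ge2$ there is a conforming SCM with polynomial mechanisms in which:*

*(a) a point of $\mathcal P_f(\{\{X\}\})$ is worse in both targets than not intervening;*

*(b) with the worst attainable value of each target as reference point, $\mathcal P_f(\{\{X\}\})$ has at most a fraction $2^{1-q}(q+1)^2$ of the hypervolume of the true front.*

The proof is in Appendix A. The collection of Elahi et al. (2026) is also $\{\{X\}\}$ on this graph, so it cannot serve as a search space for the deterministic problem either.

## 4 Solving the Search Space Problem

Our method starts by holding every treatment fixed. It then releases, one at a time, the variables whose natural behaviour could be valuable. The fixed variables that still influence a target at the end form the Pareto border.

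### 4.1 Reducing the Search Space

Proofs not given here are in Appendix B. We begin by recording what each target sees of an intervention.

**Definition 4.1 (Territory and border of a target).** For $\mathbf Z\subseteq\mathbf X$, let $\mathbf T_i(\mathbf Z)$ be the set of vertices with a directed path to $Y_i$ that avoids $\mathbf Z$. Put
$$\mathbf B_i(\mathbf Z)=\mathrm{pa}(\mathbf T_i(\mathbf Z))\setminus\mathbf T_i(\mathbf Z),\qquad \mathbf B(\mathbf Z)=\bigcup_{i=1}^m\mathbf B_i(\mathbf Z).$$

Thus $Y_i\in\mathbf T_i(\mathbf Z)$, and $\mathbf B_i(\mathbf Z)$ consists of the members of $\mathbf Z$ with a child in $\mathbf T_i(\mathbf Z)$. In particular, $\mathbf Z\in\mathbb M$ if and only if $\mathbf B(\mathbf Z)=\mathbf Z$.

**Proposition 4.2.** *For every $\mathbf Z\subseteq\mathbf X$ we have $\mathbf B(\mathbf Z)\in\mathbb M$. In every conforming SCM, $\boldsymbol\mu(\mathbf Z,\mathbf z)=\boldsymbol\mu(\mathbf B(\mathbf Z),\mathbf z[\mathbf B(\mathbf Z)])$ for all $\mathbf z\in\mathcal D(\mathbf Z)$.*

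There are three reasons why it may be harmful to enlarge an intervention from $\mathbf S$ to $\mathbf Z$.

**Definition 4.3 (Releasable variable).** Let $\mathbf S\subseteq\mathbf Z\subseteq\mathbf X$. A variable $V\in\mathbf Z\setminus\mathbf S$ is *releasable for* $(\mathbf S,\mathbf Z)$ if there is an $i$ such that $V\in\mathbf B_i(\mathbf Z)$ and at least one of the following holds.

- **(R1) Confounding.** Some directed path to $V$ avoids $\mathbf S$ and starts at a vertex that lies in $\mathbf T_i(\mathbf Z)$ or has a bidirected edge to $\mathbf T_i(\mathbf Z)$.
- **(R2) Conflict.** $V\in\mathbf B_j(\mathbf Z)$ for some $j\ne i$.
- **(R3) Limited domain.** $V\in\mathbf L$.

If no variable is releasable, $\mathbf Z$ is *stable over* $\mathbf S$.

**Definition 4.4 (Pareto border).** A *run* for $\mathbf S\subseteq\mathbf X$ starts from $\mathbf Z=\mathbf X$ and repeatedly deletes from $\mathbf Z$ a variable that is releasable for $(\mathbf S,\mathbf Z)$, until none remains. The final set is denoted $\mathrm{cl}(\mathbf S)$. The *Pareto border* of $\mathbf S$ is
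$$\mathrm{PB}(\mathbf S)=\mathbf B(\mathrm{cl}(\mathbf S)).$$

**Example.** The graph in Figure 2 of Bhatija et al. (2025) is
$$X_4\to X_1\to Y_1\leftarrow X_2\to Y_2\leftarrow X_3,\qquad X_4\leftrightarrow Y_1 .$$
Take $\mathbf S=\varnothing$. Initially the two borders are $\{X_1,X_2\}$ and $\{X_2,X_3\}$. Rule (R2) releases $X_2$, and (R1) releases $X_1$ and then $X_4$. No rule applies to $X_3$, so $\mathrm{PB}(\varnothing)=\{X_3\}$.

The next two results show that the construction is well defined and never gives up an outcome worth having.

**Proposition 4.5.** *Let $\mathbf S,\mathbf S'\subseteq\mathbf X$.*

*(a) Every run for $\mathbf S$ ends at the same set, the largest set that is stable over $\mathbf S$.*

*(b) If $\mathbf S'\subseteq\mathrm{cl}(\mathbf S)$, then $\mathrm{cl}(\mathbf S')\subseteq\mathrm{cl}(\mathbf S)$. Hence $\mathrm{cl}$ is a closure operator.*

*(c) $\mathrm{cl}(\mathrm{PB}(\mathbf S))=\mathrm{cl}(\mathbf S)$. Hence $\mathrm{PB}(\mathrm{PB}(\mathbf S))=\mathrm{PB}(\mathbf S)$.*

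**Proposition 4.6.** *In every conforming SCM, each outcome of an intervention on $\mathbf S$ is weakly dominated by the outcome of an intervention on $\mathrm{PB}(\mathbf S)$.*

Our main result says that no further reduction is possible.

**Theorem 4.7.** *For $\mathbf S\subseteq\mathbf X$, the following are equivalent.*

*(i) $\mathbf S$ is a possibly Pareto-optimal minimal intervention set.*

*(ii) $\mathrm{PB}(\mathbf S)=\mathbf S$.*

*(iii) $\mathbf S\in\mathbb M$, and the following holds for every choice of non-degenerate compact intervals as the sets $\Omega(V)$ and $\mathcal D(X)$, with $\mathcal D(X)\subsetneq\Omega(X)$ exactly for $X\in\mathbf L$. There are a conforming SCM with uniform exogenous variables and polynomial mechanisms, a Pareto-optimal intervention $(\mathbf S,\mathbf s)$ and $\delta>0$ such that*
$$\max_i\big(\mu_i(\mathbf S',\mathbf s')-\mu_i(\mathbf S,\mathbf s)\big)\ge\delta\qquad\text{for all }\mathbf S'\in\mathbb M\setminus\{\mathbf S\},\ \mathbf s'\in\mathcal D(\mathbf S').$$

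The difficulty lies in (ii)$\Rightarrow$(iii), where one model must defeat all competing sets at once. A conflict is encoded by a signal that helps one target and harms another, but a competitor that overwrites the signal downstream could help both. The order of the run resolves this. The signal of each conflict passes only through variables that were released earlier or cannot be manipulated. Giving earlier variables larger weights makes overwriting unprofitable.

The theorem determines all valid search spaces.

**Corollary 4.8.** *A collection $\mathcal S\subseteq\mathbb P(\mathbf X)$ is sufficient if and only if $\mathbb O\subseteq\{\mathbf B(\mathbf Z):\mathbf Z\in\mathcal S\}$. In particular, $\mathbb O=\{\mathrm{PB}(\mathbf S):\mathbf S\subseteq\mathbf X\}$ is the unique smallest sufficient collection of minimal intervention sets.*

*Proof.* The formula for $\mathbb O$ follows from Theorem 4.7 and Proposition 4.5(c).

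(If) Fix an SCM. Let $\mathcal A$ be the set of all outcomes, and let $\mathcal A'\subseteq\mathcal A$ be the set of outcomes of $\mathcal S$. By Propositions 4.6 and 4.2, every point of $\mathcal A$ is weakly dominated by a point of $\mathcal A'$. An undominated point of $\mathcal A$ therefore belongs to $\mathcal A'$, and it is undominated there. Conversely, a point of $\mathcal A'$ that is dominated in $\mathcal A$ is also dominated in $\mathcal A'$. The two fronts coincide.

(Only if) Let $\mathbf S\in\mathbb O$, with an SCM and a value $\mathbf s$ as in Definition 3.3. The outcome $\boldsymbol\mu(\mathbf S,\mathbf s)$ lies on the front, so some $\mathbf Z\in\mathcal S$ attains it. By Proposition 4.2, the minimal set $\mathbf B(\mathbf Z)$ attains it too. Hence $\mathbf B(\mathbf Z)=\mathbf S$. ∎

**Example.** In the graph above, $X_3$ is never released, and $X_2$ is released unless it belongs to $\mathbf S$. The variables $X_1,X_4$ are both released if neither belongs to $\mathbf S$, and otherwise both remain. Therefore
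$$\mathbb O=\big\{\{X_3\},\{X_1,X_3\},\{X_2,X_3\},\{X_1,X_2,X_3\}\big\}.$$
The interventional border criterion finds only the last two sets.

We close with two variants of the problem.

**Corollary 4.9 (Constraints).** *Fix thresholds $\lambda_2,\dots,\lambda_m$, and consider minimizing $\mu_1$ over all interventions subject to $\mu_i\le\lambda_i$ for $i\ge2$. A collection $\mathcal S\subseteq\mathbb M$ provides a solution in every conforming SCM that has one if and only if $\mathbb O\subseteq\mathcal S$.*

For the second variant, let $\mathcal K(\mathbf S)$ be the convex hull of the outcomes of $\mathbf S$. Following the definition of Elahi et al. (2026), call $\mathbf S\in\mathbb M$ *possibly optimal under randomization* if, in some conforming SCM, a point of $\mathcal K(\mathbf S)$ is not weakly dominated by any point of any $\mathcal K(\mathbf S')$ with $\mathbf S'\in\mathbb M\setminus\{\mathbf S\}$.

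**Proposition 4.10 (Randomization).** *Define $\mathrm{PB}^\circ$ like $\mathrm{PB}$, but without rule (R2). A set $\mathbf S$ is possibly optimal under randomization if and only if $\mathrm{PB}^\circ(\mathbf S)=\mathbf S$.*

This is the counterpart, in our model class, of the theorem of Elahi et al. It shows that the conflict rule accounts for the entire difference between the two problems.

### 4.2 Algorithm

Call $\mathbf Z$ *closed* if $\mathrm{cl}(\mathbf Z)=\mathbf Z$. Closed sets correspond one-to-one to the members of $\mathbb O$, and listing the closed sets of a closure operator is a classical task (Ganter, 2010). Algorithm 1 uses the standard backtracking scheme, with $\mathbf X=\{X_1,\dots,X_d\}$ and $d\ge1$.

**Algorithm 1** ListParetoBorders

```text
call List(∅, ∅, 0), where

List(I, E, t):
    if t = d: output B(I) and return
    for (I', E') in { (I ∪ {X_{t+1}}, E), (I, E ∪ {X_{t+1}}) }:
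        if cl(I') ∩ E' = ∅: List(I', E', t+1)
```

**Theorem 4.11.** *The set $\mathrm{PB}(\mathbf S)$ can be computed, and membership in $\mathbb O$ decided, in time $O(m(n+e))$. Algorithm 1 outputs every member of $\mathbb O$ exactly once, and nothing else, with delay $O(dm(n+e))$.*

The proof is in Appendix C. The output can be used as the input collection of the Causal ParetoSelect algorithm of Bhatija et al. (2025).

## 5 Examples

The following examples are exact computations on graphs without unobserved confounders.

**Interacting rules.** Let $Y_1$ have parents $X_1,X_3$, let $Y_2$ have parents $X_2,X_4$, and let both $X_3$ and $X_4$ have parents $X_1,X_2$. Both $X_1$ and $X_2$ affect both targets. Nevertheless, nothing is releasable from $\mathbf Z=\mathbf X$, so $\mathbb O=\{\mathbf X\}$. Being a common ancestor of two targets is therefore not enough to create a conflict.

Now add the edge $X_1\to Y_2$ and take $\mathbf S=\varnothing$. Rule (R2) releases $X_1$, which enters both territories. Rule (R1) then releases $X_3$ and $X_4$, after which (R2) releases $X_2$. One extra edge has made the empty intervention possibly Pareto-optimal.

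**An exponential gap.** Let the only edges be $X_k\to Y_1$ and $X_k\to Y_2$ for $k=1,\dots,d$. The collections of Bhatija et al. and Elahi et al. both consist of the single set $\mathbf X$. Rule (R2) gives $\mathrm{PB}(\mathbf S)=\mathbf S$ for every $\mathbf S$, so $|\mathbb O|=2^d$.

All these sets can even be needed in the same model. Let the $X_k\in\{-1,1\}$ be independent fair signs, and let $Y_1=-Y_2=\sum_k3^kX_k$. Under an intervention, $X_k$ has mean $\pm1$ if it is fixed and mean $0$ otherwise. The $3^d$ interventions thus have distinct outcomes. These lie on the line $y_1+y_2=0$, so all of them are Pareto-optimal.

## 6 Conclusion

The possibly Pareto-optimal minimal intervention sets are exactly the fixed points of the Pareto border. Searching them preserves the Pareto front in every conforming model, and none can be discarded on the basis of the graph. Compared with the single-target theory, there is exactly one new reason to leave a variable alone: it lies on the borders of two targets at once.

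Our results describe what the graph alone implies. Assumptions such as convexity of the mechanisms may permit smaller search spaces. We also leave open the intermediate problem in which a policy may mix only a bounded number of interventions.

## A Insufficiency of Interventional Borders

*Proof of Proposition 3.4.* The interventional border is $\{X\}$ whether or not $X$ is intervened upon, so only $\{X\}$ satisfies the criterion. Let $X$ be uniform on $\mathcal D(X)=[0,1]$, and put
$$Y_1=-X^q,\qquad Y_2=-(1-X)^q .$$
Without intervention, both means equal $-1/(q+1)$. Under $\mathrm{do}(X=x)$, one of $x$ and $1-x$ is at most $1/2$. Some target therefore has mean at least $-2^{-q}>-1/(q+1)$. No intervention on $X$ weakly dominates the empty intervention, so $\varnothing\in\mathbb O$.

(a) The two targets are strictly monotone in $x$, in opposite directions. Hence every $x$ gives a point of $\mathcal P_f(\{\{X\}\})$. At $x=1/2$ both coordinates equal $-2^{-q}$.

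(b) The reference point is $(0,0)$. Each rectangle $[-x^q,0]\times[-(1-x)^q,0]$ lies in
$$\big([-2^{-q},0]\times[-1,0]\big)\cup\big([-1,0]\times[-2^{-q},0]\big),$$
which has area at most $2^{1-q}$. The empty intervention alone contributes area $(q+1)^{-2}$. ∎

The argument of Bhatija et al. breaks where it replaces the border variables by their expected values. Here this is the step from $\varnothing$ to $\mathrm{do}(X=1/2)$, which worsens both targets.

## B Reducing the Search Space

### B.1 Equivalence of Intervention Sets

We use three elementary facts.

**(F1)** *If $\mathbf Z\subseteq\mathbf Z'$, then $\mathbf T_i(\mathbf Z')\subseteq\mathbf T_i(\mathbf Z)$ and $\mathbf B_i(\mathbf Z')\cap\mathbf Z\subseteq\mathbf B_i(\mathbf Z)$.*

A path that avoids $\mathbf Z'$ avoids $\mathbf Z$. A member of $\mathbf Z$ with a child in $\mathbf T_i(\mathbf Z')$ therefore has a child in $\mathbf T_i(\mathbf Z)$.

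**(F2)** *If $\mathbf B(\mathbf Z)\subseteq\mathbf Z'\subseteq\mathbf Z$, then $\mathbf T_i(\mathbf Z')=\mathbf T_i(\mathbf Z)$ and $\mathbf B_i(\mathbf Z')=\mathbf B_i(\mathbf Z)$.*

If a directed path to $Y_i$ meets $\mathbf Z$, its last vertex in $\mathbf Z$ belongs to $\mathbf B_i(\mathbf Z)$. So the path avoids $\mathbf Z$ exactly when it avoids $\mathbf Z'$. The territory determines the border.

**(F3)** *In a conforming SCM there is a measurable function $\varphi_i$, determined by the mechanisms of $\mathbf T_i(\mathbf Z)$, such that*
$$Y_i=\varphi_i\big(\mathbf B_i(\mathbf Z),\mathbf U^{\mathbf T_i(\mathbf Z)}\big)$$
*under every intervention on a subset of $\mathbf Z$.*

Such an intervention leaves the mechanisms of $\mathbf T_i(\mathbf Z)$ intact, and we compose them in topological order.

*Proof of Proposition 4.2.* By (F2), $\mathbf B(\mathbf B(\mathbf Z))=\mathbf B(\mathbf Z)$, so $\mathbf B(\mathbf Z)\in\mathbb M$. The two interventions give $\mathbf B_i(\mathbf Z)$ the same values. By (F3), they give the same $Y_i$. ∎

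### B.2 Partial Orders among Intervention Sets

For a run that releases $V_1,\dots,V_K$ in this order, write
$$\mathbf Z_k=\mathbf X\setminus\{V_1,\dots,V_{k-1}\},\qquad \mathbf Z^*=\mathbf Z_{K+1}.$$
Thus $V_k$ is releasable for $(\mathbf S,\mathbf Z_k)$, and $\mathbf Z^*$ is stable over $\mathbf S$.

*Proof of Proposition 4.5.* (a) Let $\mathbf Z$ be stable over $\mathbf S$, and suppose that $\mathbf Z\subseteq\mathbf Z_k$. If $V_k$ belonged to $\mathbf Z$, then by (F1) the rule that releases it for $(\mathbf S,\mathbf Z_k)$ would release it for $(\mathbf S,\mathbf Z)$. Hence $\mathbf Z\subseteq\mathbf Z_{k+1}$. By induction, the stable set $\mathbf Z^*$ contains every stable set.

(b) Let $\mathbf S'\subseteq\mathbf Z^*$. We show that the releases $V_1,\dots,V_K$ are also valid for $\mathbf S'$, which gives $\mathrm{cl}(\mathbf S')\subseteq\mathbf Z^*$. No $V_k$ lies in $\mathbf S'$, and rules (R2) and (R3) do not depend on $\mathbf S$.

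Suppose that $V_k$ was released by (R1), with target $i$ and path $P$. It suffices to show that $P$ avoids $\mathbf Z^*$. Otherwise, let $W$ be its last vertex in $\mathbf Z^*$. Then $W\notin\mathbf S$ and $W\neq V_k$. The part of $P$ after $W$ avoids $\mathbf Z^*$, and $V_k$ has a child in $\mathbf T_i(\mathbf Z_k)\subseteq\mathbf T_i(\mathbf Z^*)$. Hence $W\in\mathbf B_i(\mathbf Z^*)$. The part of $P$ up to $W$ now makes $W$ releasable for $(\mathbf S,\mathbf Z^*)$ by (R1), contradicting stability.

Together with $\mathbf S\subseteq\mathrm{cl}(\mathbf S)$, the implication just proved gives monotonicity and idempotence.

(c) Part (b) gives $\mathrm{cl}(\mathbf B(\mathbf Z^*))\subseteq\mathbf Z^*$. Only border variables can be releasable, so $\mathbf Z^*$ is stable over $\mathbf B(\mathbf Z^*)$. Part (a) gives the reverse inclusion. ∎

*Proof of Proposition 4.6.* Fix $\mathbf s\in\mathcal D(\mathbf S)$. Put $\mathbf Z=\mathrm{cl}(\mathbf S)$, $\mathbf T_i=\mathbf T_i(\mathbf Z)$ and $\mathbf N_i=\mathbf B_i(\mathbf Z)\setminus\mathbf S$. Let $\mathbf A_i$ be the set of vertices with a directed path to $\mathbf N_i$ that avoids $\mathbf S$. Since none of the three rules applies, we have:

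1. $\mathbf A_i$ and $\mathbf T_i$ are disjoint and are not joined by a bidirected edge. Hence $\mathbf U^{\mathbf A_i}\cap\mathbf U^{\mathbf T_i}=\varnothing$.
2. The sets $\mathbf N_1,\dots,\mathbf N_m$ are pairwise disjoint.
3. Every possible value of $\mathbf N_i$ belongs to $\mathcal D(\mathbf N_i)$.

Work under $\mathrm{do}(\mathbf S=\mathbf s)$. All parents of $\mathbf A_i$ lie in $\mathbf A_i\cup\mathbf S$, so $\mathbf N_i$ is a function of $\mathbf s$ and $\mathbf U^{\mathbf A_i}$. By item 1, it is independent of $\mathbf U^{\mathbf T_i}$. Fact (F3) and Fubini's theorem give
$$\mu_i(\mathbf S,\mathbf s)=\mathbb E[h_i(\mathbf N_i)],\qquad h_i(\mathbf w)=\mathbb E\,\varphi_i\big((\mathbf s[\mathbf B_i(\mathbf Z)],\mathbf w),\mathbf U^{\mathbf T_i}\big).\tag{1}$$
An integrable random variable cannot always exceed its mean. By item 3, there is therefore $\mathbf w_i\in\mathcal D(\mathbf N_i)$ with $h_i(\mathbf w_i)\le\mu_i(\mathbf S,\mathbf s)$.

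By item 2, some $\mathbf z\in\mathcal D(\mathbf Z)$ agrees with $\mathbf s$ on $\mathbf S$ and with $\mathbf w_i$ on $\mathbf N_i$ for every $i$. By (F3), $\mu_i(\mathbf Z,\mathbf z)=h_i(\mathbf w_i)\le\mu_i(\mathbf S,\mathbf s)$ for all $i$. Proposition 4.2 transfers this outcome to $\mathbf B(\mathbf Z)=\mathrm{PB}(\mathbf S)$. ∎

### B.3 A Finite Witness

In this subsection and the next, assume that $\mathrm{PB}(\mathbf S)=\mathbf S$ and fix a run for $\mathbf S$. Then $\mathbf B(\mathbf Z^*)=\mathbf S$.

We first build an auxiliary model on $\mathcal G$ in which each vertex $V$ has a finite set $\Sigma_V$ of *states*. Target $i$ has a *score* $g_i:\Sigma_{Y_i}\to\mathbb R$. An intervention assigns *allowed* states $\zeta$ to a set $\mathbf Z\subseteq\mathbf X$, and $\nu_i(\mathbf Z,\zeta)$ denotes the resulting mean of $g_i$.

**Wires.** A *wire* is a directed path $P$ ending at a target, together with an input in $\{-1,1\}$. The input is a constant or an exogenous variable of the first vertex. Each vertex of $P$ has a register for $P$, with values in $\{-1,1\}$. The first vertex writes the input into its register, and every later vertex copies the register of its predecessor. The *output* $o(P)$ is the register of the last vertex.

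The state of a vertex is the tuple of all its registers, which may be empty. If a wire avoids the intervened set, its output equals its input. Otherwise its output is a constant, namely the value assigned to the register of its last intervened vertex.

**Construction.** Let $\xi_1,\dots,\xi_K$ be independent fair signs, and put $\alpha_k=2^{K-k}$. All scores start at zero. For each $k$, choose one rule that releases $V_k$, with its target $i$, and add the corresponding *gadget*. A path from $V_k\in\mathbf B_i(\mathbf Z_k)$ to $Y_i$ is always chosen so that its vertices after $V_k$ lie in $\mathbf T_i(\mathbf Z_k)$, and likewise for $Y_j$.

- **(R1).** Let $A$ be the first vertex of the path in the rule. Choose $R\in\mathbf T_i(\mathbf Z_k)$ with $A=R$ or $A\leftrightarrow R$, and make $\xi_k$ an exogenous variable of $A$ and $R$. The wire $P_k$ runs from $R$ to $Y_i$ inside $\mathbf T_i(\mathbf Z_k)$. The wire $Q_k$ follows the path in the rule from $A$ to $V_k$ and continues to $Y_i$. Both have input $\xi_k$. Add $\alpha_k(1-o(P_k)o(Q_k))$ to $g_i$.

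- **(R2).** Make $\xi_k$ an exogenous variable of $V_k$. The wires $P_k$ and $Q_k$ run from $V_k$ to $Y_i$ and $Y_j$, respectively, with input $\xi_k$. These two wires *share a single register at $V_k$*. Add $\alpha_k\,o(P_k)$ to $g_i$ and $-\alpha_k\,o(Q_k)$ to $g_j$.

- **(R3).** The wire $P_k$ runs from $V_k$ to $Y_i$ with constant input $1$. A state of $V_k$ is allowed only if this register equals $-1$. Add $\alpha_k(1-o(P_k))/2$ to $g_i$.

There are no other restrictions on allowed states.

Finally, for each $X\in\mathbf S$ choose $i$ with $X\in\mathbf B_i(\mathbf Z^*)$. Take a wire $P_X$ from $X$ to $Y_i$, with constant input $-1$, whose later vertices lie in $\mathbf T_i(\mathbf Z^*)$. Add $(1-o(P_X))/2$ to $g_i$.

Registers are copied only along directed edges, and signs are shared only along bidirected edges. The model therefore respects $\mathcal G$. Let $\sigma$ be the assignment that sets every register of every member of $\mathbf S$ to $1$. It is allowed, because no $V_k$ belongs to $\mathbf S$.

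**Lemma B.1.** *We have $\nu_i(\mathbf S,\sigma)=0$ for all $i$. For every $\mathbf S'\in\mathbb M\setminus\{\mathbf S\}$ and every allowed assignment $\zeta$ to $\mathbf S'$, we have $\max_i\nu_i(\mathbf S',\zeta)\ge1$.*

*Proof.* All wires $P_k,Q_k$ avoid $\mathbf S$, and $P_X$ meets $\mathbf S$ only in $X$. Under $(\mathbf S,\sigma)$, the terms of type (R2) thus have mean zero and all other terms vanish.

Now consider $(\mathbf S',\zeta)$. Every term not of type (R2) is non-negative. If gadget $l$ has type (R2), it contributes at least $-\alpha_l$ to each score. If moreover $\mathbf S'\subseteq\mathbf Z_{l+1}$, its two wires avoid $\mathbf S'$ and its contributions have mean zero.

*(Case $\mathbf S'\not\subseteq\mathbf Z^*$)* Let $k$ be the least index with $V_k\in\mathbf S'$. Then $\mathbf S'\subseteq\mathbf Z_k$, so $\mathbf S'$ is disjoint from every territory of $\mathbf Z_k$. We claim that gadget $k$ contributes mean $\alpha_k$ to some score.

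- In type (R1), $o(P_k)=\xi_k$ and $o(Q_k)$ is constant, so their product has mean zero.
- In type (R2), $V_k$ is the only intervened vertex on either wire. Both outputs equal the same constant sign, so one of the two scores receives $\alpha_k$.
- In type (R3), $V_k$ is the only intervened vertex on $P_k$, and its register equals $-1$.

Gadgets $l<k$ contribute non-negative means, because $\mathbf S'\subseteq\mathbf Z_k\subseteq\mathbf Z_{l+1}$. The mean of the score just identified is therefore at least
$$\alpha_k-\sum_{l>k}\alpha_l=1 .$$

*(Case $\mathbf S'\subseteq\mathbf Z^*$)* Every gadget contributes non-negative means. If $\mathbf S\subseteq\mathbf S'$, then minimality and (F2) would give $\mathbf S'=\mathbf B(\mathbf S')=\mathbf B(\mathbf Z^*)=\mathbf S$. So there is $X\in\mathbf S\setminus\mathbf S'$. The wire $P_X$ avoids $\mathbf S'$ and contributes $1$ to the score of its target. ∎

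### B.4 A Polynomial Witness

Interpolating the finite model is not enough. An intermediate intervention value could imitate a mixture of states, or steer a downstream variable to a false state. We make variables respond to such values with noise, and we make noise costly at the targets.

Fix intervals as in Theorem 4.7(iii). Let $M$ bound all $|g_i|$, and put $\Lambda=2M+3$. Increasing affine changes of the individual variables preserve polynomiality, dominance and the existence of a positive gap $\delta$. We may therefore assume that $\Omega(Y_i)=[-M-1,M+2]$ for every target and that $\Omega(V)=[0,1]$ for every other vertex.

**Lemma B.2.** *For every $\varepsilon\in(0,1)$ there are a conforming SCM on these intervals, with uniform exogenous variables and polynomial mechanisms, and a value $\mathbf s^\circ\in\mathcal D(\mathbf S)$ such that:*

*(a) $\mu_i(\mathbf S,\mathbf s^\circ)\le3\varepsilon$ for all $i$;*

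*(b) for every intervention $(\mathbf Z,\mathbf z)$ there is an allowed assignment $\zeta$ to $\mathbf Z$ with $\mu_i(\mathbf Z,\mathbf z)\ge\nu_i(\mathbf Z,\zeta)-3\varepsilon$ for all $i$.*

*Proof.* **Codes.** Choose injections $c_V:\Sigma_V\to\Omega(V)$, whose values we call codes. For a target, require $|c_{Y_i}-g_i|\le\varepsilon$. For a treatment $X$, require that a code lies in $\mathcal D(X)$ exactly when its state is allowed. This is possible because the state sets are finite and only limited treatments have forbidden states.

Let $\gamma\in(0,1]$ be a lower bound on the distance between distinct codes of any one variable, and put
$$\kappa=\frac{4\Lambda}{\gamma}\sum_V|\Sigma_V| .$$
Choose $\eta\in(0,\gamma/2)$ so that $\Lambda(K+\kappa)\eta\le\varepsilon$ and every code of a forbidden state is farther than $\eta$ from the corresponding $\mathcal D(X)$.

A value $y$ of $V$ is *legible* if its distance to some code is less than $\eta$. That code is unique, and $y$ *decodes* to its state. The continuous function
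$$t_V(y)=\max\{0,\,1-\mathrm{dist}(y,c_V(\Sigma_V))/\eta\}$$
is positive exactly at legible values and equals $1$ at codes.

**Continuous mechanisms.** Let $U_k$ be uniform on $[-1,1]$, put $\xi_k=\operatorname{sign}U_k$, and give $U_k$ to the vertices that use $\xi_k$. Give each vertex $V$ a private variable $H_V$, uniform on $[M+1,M+2]$ if $V$ is a target and on $[0,1]$ otherwise. All these variables are independent. For parent values $y_W$, define
$$\beta_V=\prod_{W\in\mathrm{pa}(V)}t_W(y_W)\prod_{k:\,V\text{ uses }\xi_k}\min\{1,|U_k|/\eta\}.$$
If $\beta_V>0$, let $\rho_V$ be the state that the finite mechanism of $V$ computes from the signs and the decoded parent values. Set
$$f_V=\beta_V\,c_V(\rho_V)+(1-\beta_V)H_V,$$
where the first term is zero if $\beta_V=0$. This function takes values in $\Omega(V)$. It is continuous, because $\beta_V$ is continuous and $c_V(\rho_V)$ is bounded and locally constant on $\{\beta_V>0\}$.

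**Upper bound.** Let $\mathbf s^\circ$ consist of the codes of $\sigma$. With probability at least $1-K\eta$, all $|U_k|\ge\eta$. On this event, induction in topological order shows that under $(\mathbf S,\mathbf s^\circ)$ every variable equals the code of its state in the finite model under $(\mathbf S,\sigma)$. A target and its score always differ by at most $\Lambda$. By Lemma B.1,
$$\mu_i(\mathbf S,\mathbf s^\circ)\le\varepsilon+\Lambda K\eta\le2\varepsilon .$$

**Lower bound.** Fix $(\mathbf Z,\mathbf z)$. Define $\zeta$ by decoding the legible coordinates of $\mathbf z$ and choosing arbitrary allowed states for the others. By the choice of $\eta$, this assignment is allowed. Let $\tau_V$ be the state of $V$ in the finite model under $(\mathbf Z,\zeta)$, using the same signs.

Call $V$ *wrong* if its real value is legible and decodes to a state other than $\tau_V$. Members of $\mathbf Z$ are never wrong. If $V\notin\mathbf Z$ has no wrong parent, then
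$$V=\beta_V\,c_V(\tau_V)+(1-\beta_V)H_V.\tag{2}$$
Indeed, either $\beta_V=0$, or all parents are legible and decode correctly.

Condition on all exogenous variables other than $H_V$. This determines $\beta_V$, $\tau_V$ and whether a parent of $V$ is wrong. Suppose that none is. For $V$ to be wrong, it must differ from $c_V(\tau_V)$ by more than $\gamma-\eta>\gamma/2$. By (2), this requires $1-\beta_V\ge\gamma/(2\Lambda)$. In that case $V$ is conditionally uniform on an interval of length at least $\gamma/(2\Lambda)$. The legible values have total length at most $2\eta|\Sigma_V|$, so
$$\Pr(V\text{ is wrong and no parent of }V\text{ is wrong})\le4\Lambda\eta|\Sigma_V|/\gamma .$$
Considering the first wrong variable in a topological order, we find that some variable is wrong with probability at most $\kappa\eta$.

If no variable is wrong, then (2) and $H_{Y_i}\ge M+1\ge c_{Y_i}(\tau_{Y_i})$ give $Y_i\ge g_i(\tau_{Y_i})-\varepsilon$. Hence
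$$\mu_i(\mathbf Z,\mathbf z)\ge\nu_i(\mathbf Z,\zeta)-\varepsilon-\Lambda\kappa\eta\ge\nu_i(\mathbf Z,\zeta)-2\varepsilon .$$

**Polynomial mechanisms.** Each $f_V$ is continuous on a compact box, so its multivariate Bernstein polynomials converge to it uniformly. Their values are convex combinations of values of $f_V$ and hence lie in $\Omega(V)$. Replace every mechanism by such a polynomial. By uniform continuity of the $f_V$ and induction in topological order, each variable converges to its former value as the degrees grow, uniformly over all exogenous values and all interventions. For large degrees, every mean changes by at most $\varepsilon$. This proves (a) and (b). ∎

*Proof of Theorem 4.7.* (i)$\Rightarrow$(ii). Take an SCM and a value $\mathbf s$ as in Definition 3.3. By Proposition 4.6, an intervention on $\mathrm{PB}(\mathbf S)$ weakly dominates $(\mathbf S,\mathbf s)$. This set is minimal by Proposition 4.2, so it equals $\mathbf S$.

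(ii)$\Rightarrow$(iii). Proposition 4.2 gives $\mathbf S\in\mathbb M$. Apply Lemma B.2 with $\varepsilon=1/12$. By Lemma B.1, every intervention on another minimal set has a mean of at least $3/4$ in some coordinate. All coordinates of $\boldsymbol\mu(\mathbf S,\mathbf s^\circ)$ are at most $1/4$.

The map $\boldsymbol\mu(\mathbf S,\cdot)$ is continuous. Choose $\mathbf s$ to minimize $\sum_i\mu_i(\mathbf S,\mathbf s)$ over the non-empty compact set
$$\{\mathbf s\in\mathcal D(\mathbf S):\boldsymbol\mu(\mathbf S,\mathbf s)\le\boldsymbol\mu(\mathbf S,\mathbf s^\circ)\}.$$
The required inequality holds with $\delta=1/2$ in the normalized coordinates. No intervention on $\mathbf S$ dominates $(\mathbf S,\mathbf s)$, by the choice of $\mathbf s$. No intervention on another minimal set does so, by the inequality. By Proposition 4.2, $(\mathbf S,\mathbf s)$ is Pareto-optimal.

(iii)$\Rightarrow$(i). This is immediate from Definition 3.3. ∎

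**Remark.** The theorem also holds if conforming models are required to use every edge of $\mathcal G$. Add a uniform exogenous variable for each bidirected edge. Before choosing $\mathbf s$, replace each polynomial $f_V$ by $(1-\theta)f_V+\theta\ell_V$, where $\ell_V$ is affine, maps into $\Omega(V)$ and has a non-zero coefficient on every argument. For all but finitely many $\theta$, every mechanism then depends on all its arguments. For small $\theta>0$, a positive gap survives by the continuity argument in Lemma B.2.

### B.5 Constraints and Randomization

*Proof of Corollary 4.9.* (If) An intervention that weakly dominates a solution is itself a solution. Proposition 4.6 provides such an intervention on a member of $\mathbb O$.

(Only if) Let $\mathbf S\in\mathbb O$, with an SCM and a value $\mathbf s$ as in Definition 3.3. For each $i\ge2$, translate $Y_i$ so that $\mu_i(\mathbf S,\mathbf s)=\lambda_i$, and let its children undo the translation. Then $(\mathbf S,\mathbf s)$ is feasible, and it is a solution because it is Pareto-optimal. Every solution weakly dominates it, so no other minimal set provides one. ∎

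*Proof of Proposition 4.10.* The proof of Proposition 4.5 treats the rules separately, so it remains valid without (R2).

(Only if) Let $\mathbf Z$ be the final set of a run without (R2). Equation (1) and item 3 in the proof of Proposition 4.6 do not use that rule. Every realization of the random vector $(h_i(\mathbf N_i))_{i\le m}$ is an outcome of $\mathbf Z$: fix $\mathbf S$ at $\mathbf s$ and $\bigcup_i\mathbf N_i$ at its realized value. The mean of an integrable random vector in $\mathbb R^m$ lies in the convex hull of its range. Hence $\boldsymbol\mu(\mathbf S,\mathbf s)\in\mathcal K(\mathbf Z)$ for every $\mathbf s$. Proposition 4.2 now gives $\mathcal K(\mathbf S)\subseteq\mathcal K(\mathrm{PB}^\circ(\mathbf S))$. Since $\mathrm{PB}^\circ(\mathbf S)$ is minimal, it must equal $\mathbf S$.

(If) The set $\mathbf S$ is minimal by Proposition 4.2. Carry out the constructions of Lemmas B.1 and B.2 for a run without (R2). Their proofs use only that each release is valid and that $\mathbf B(\mathbf Z^*)=\mathbf S$. All scores are now non-negative, so $\sum_i\nu_i(\mathbf S',\zeta)\ge1$ for every minimal $\mathbf S'\ne\mathbf S$ and every allowed $\zeta$. Take $\varepsilon=1/(12m)$. Every point of $\mathcal K(\mathbf S')$ then has coordinate sum at least $3/4$, whereas $\boldsymbol\mu(\mathbf S,\mathbf s^\circ)$ has coordinate sum at most $1/4$. ∎

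## C Algorithm

*Proof of Theorem 4.11.* **Computing the closure.** During a run, maintain three sets for each target:

- the territory $\mathbf T_i$;
- its set of parents $\mathbf P_i$, so that $\mathbf B_i(\mathbf Z)=\mathbf P_i\cap\mathbf Z$;
- the set $\mathbf Q_i$ of endpoints of directed paths that avoid $\mathbf S$ and start in $\mathbf T_i$ or at a bidirected neighbour of $\mathbf T_i$.

All three sets grow as $\mathbf Z$ shrinks. Begin by inserting $Y_i$ into $\mathbf T_i$, and propagate insertions as follows. When a vertex enters $\mathbf T_i$, its parents enter $\mathbf P_i$, and the vertex and its bidirected neighbours outside $\mathbf S$ enter $\mathbf Q_i$. When a vertex enters $\mathbf Q_i$, so do its children outside $\mathbf S$. A vertex enters $\mathbf T_i$ as soon as it lies in $\mathbf P_i\setminus\mathbf Z$.

A member of $\mathbf Z\setminus\mathbf S$ is releasable exactly when it lies in some $\mathbf P_i\cap\mathbf Q_i$, in two of the sets $\mathbf P_i$, or in some $\mathbf P_i\cap\mathbf L$. With membership flags and one counter per vertex, this is checked in constant time per insertion. Each vertex enters each of the $3m$ sets at most once, at a cost proportional to one plus its degree. Deleting a vertex from $\mathbf Z$ costs a further $O(m)$. The total time is $O(m(n+e))$, and Theorem 4.7 gives the membership test.

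**Enumeration.** By Proposition 4.5(b), a closed set containing $\mathbf I$ and disjoint from $\mathbf E$ exists if and only if $\mathrm{cl}(\mathbf I)\cap\mathbf E=\varnothing$. Every call of Algorithm 1 therefore leads to an output, and the calls with $t=d$ correspond exactly to the closed sets. The recursion has depth $d$. Hence $O(d)$ closures are computed before the first output, between consecutive outputs and after the last one.

By Corollary 4.8, the map $\mathbf Z\mapsto\mathbf B(\mathbf Z)$ sends the closed sets onto $\mathbb O$. It is injective, because Proposition 4.5(c) gives $\mathrm{cl}(\mathbf B(\mathbf Z))=\mathbf Z$ for closed $\mathbf Z$. Each member of $\mathbb O$ is thus output exactly once. ∎
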